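# The Switch in Adaptive Multilevel Newton: Coarse Steps Almost Surely Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive multilevel Newton method of Tsipinakis, Parpas and Voigt converges quadratically whether or not its look-ahead test accepts coarse steps. We ask whether the test ever stops accepting them. For analytic objectives with a generic third derivative at the minimizer, it does so from almost every starting point. The same holds for every rule that selects from finitely many subspaces and converges quadratically. From a random point at normalized gradient norm at most $\rho$, the entire run saves $q$ or more dimensions with probability $O(\rho^q)$, up to a logarithmic factor. For generic objectives we also determine the order of every schedule of levels, however far it looks ahead: it is $2$ raised to the lower density of the fine steps. Finally, we give a degenerate problem on which the method switches back and forth forever.

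**Key words.** Newton's method, multilevel methods, look-ahead test, order of convergence, log canonical threshold.

**MSC codes.** 90C30, 49M15, 65K05, 32S05

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be strongly convex, and consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
with solution $x^*$. A multilevel Newton method chooses at each iteration between the full, or *fine*, Newton step and cheaper *coarse* steps restricted to subspaces.

Tsipinakis, Parpas and Voigt [14] make this choice by looking one step ahead. Their method, AML–Newton, accepts a coarse step only if the subspace captures a fixed share of the gradient at the new point. They prove local quadratic convergence and describe the test as an automatic switch to Newton's method. In their experiments, coarse steps can begin the quadratic phase, but the highest accuracy is reached by fine steps.

Their theorem, however, holds for any mixture of accepted coarse steps and fine steps. It does not say that a switch takes place. This leads to our question:

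> *Does the switch to Newton's method ever become final, and could a better choice of levels keep the quadratic rate while continuing to take coarse steps?*

### Permanence of the Switch

At distance $r$ from $x^*$, a step in a subspace $V$ can square the error only if the iterate lies within $O(r^2)$ of $x^*+V$. These tubes become thin at a doubly exponential speed. But Newton's map is singular at $x^*$ and compresses volume at the same speed, so it may drive the iterates into them. Section 5.2 shows that this can happen infinitely often from an open set of starting points.

We show that, for a generic problem, each coarse step loses a part of this compression that no later step can recover. Only finitely many such losses are compatible with quadratic convergence.

### Related Work

Classical multilevel methods [7, 9] reject a level once its reduced gradient falls below a tolerance. The switch is then final by construction; see [15, Lemma A.2]. The look-ahead test of [13, 14] has no such tolerance. The Dennis–Moré theory [3] shows that fast steps must be close to Newton steps, which explains the tubes but does not limit the number of visits to them.

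The closest lower bound is due to Fuji, Poirion and Takeda [5]. They exclude superlinear convergence on strongly convex problems for Gaussian subspaces drawn independently of the iterate. Nutini, Laradji and Schmidt [12] observe that block Newton updates should not be expected to converge superlinearly, and identify structures for which they do. We know of no earlier bound that covers all selection rules and allows fine steps between the coarse ones.

Several tools come from other fields. Estimating preimages through the size of the Jacobian is a technique of complex dynamics; see Favre and Jonsson [4]. Lemma 4.1 rests on inversion of adjunction, which we obtain from Varchenko's semicontinuity theorem [2]. The union bound over words in Theorem 4.8 follows an idea of Kaloshin and Rodnianski [10]. Lemma 4.6 is a perturbed form of a known length bound for products of projections [8].

### Contributions

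1. Under a generic condition on $D^3f(x^*)$, we prove a geometric tail bound for the total dimension saved in the quadratic phase (Theorem 4.3). We deduce that the switch is almost surely final (Theorem 4.4). The condition holds for regularized logistic and Poisson regression with almost all data, under mild assumptions (Proposition 5.1).
2. For generic problems and almost every nearby starting point, any $k$ steps, of which $F$ are fine, produce between $2^F$ and $O(k^22^F)$ correct digits (Theorem 4.8).
3. Suppose a fine step costs $\tau$ coarse steps. At high accuracy, we show that the look-ahead rule spends at least $\log_2\tau-O(1)$ fine steps' worth of work more than a later switch would (Corollary 4.9).

## 2. Notation and Preliminaries

We assume that $f$ is real analytic and that $\nabla^2f\succeq\mu I_n$ with $\mu>0$. We translate so that $x^*=0$, and write $H=\nabla^2f(0)$ and $T=D^3f(0)$. Thus $T[x]$ is a symmetric matrix and $T[x,x]$ is a vector. Lebesgue measure is denoted by $\operatorname{vol}$, and
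$$\Lambda(t):=\bigl(1+\max\{0,\log(1/t)\}\bigr)^{n-1}.$$
The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. The Adaptive Multilevel Newton Method

A *hierarchy* consists of $m\ge2$ subspaces $V_i$ with dimensions $1\le n_1\le\dots\le n_{m-1}<n_m=n$. They need not be nested. Let the columns of $P_i$ be an orthonormal basis of $V_i$, with $P_m=I_n$. Put $R_i=P_i^\top$ and $c_i=n-n_i$. The direction and the unit step at level $i$ are
$$d_i(x)=-P_i\bigl(R_i\nabla^2f(x)P_i\bigr)^{-1}R_i\nabla f(x),\qquad G_i(x)=x+d_i(x).$$
They depend only on $V_i$, and are invariant under linear changes of variables.

Fix $\sigma\in(0,1]$. At $x_k$, AML–Newton goes through a list of coarse levels and forms trial points $x^+=x_k+\alpha d_i(x_k)$. The damping parameter $\alpha\in\mathcal A=\{1,\beta,\beta^2,\dots\}$, with $0<\beta<1$, comes from the Armijo rule with a constant less than $1/2$. The method accepts the first trial for which
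$$\|R_i\nabla f(x_k)\|\ge\sigma\|\nabla f(x_k)\|,\qquad \|R_i\nabla f(x^+)\|\ge\sigma\|\nabla f(x^+)\|.\tag{2.1}$$
If there is none, it uses level $m$, which always satisfies (2.1). The list may change with $k$. Since there are finitely many coordinate subspaces, this covers both the fixed and the random implementation in [14].

We recall the following result and its short proof. Let $L>0$ be a Lipschitz constant of $\nabla^2f$ near $0$.

**Lemma 2.1** ([14, Section 4]). *AML–Newton converges to $0$. Near $0$ all trial steps have $\alpha=1$, and*
$$\|\nabla f(x_{k+1})\|\le\theta\|\nabla f(x_k)\|^2,\qquad\theta=\frac{L}{2\sigma\mu^2}.$$

*Proof.* Write $g=\nabla f(x_k)$ and $d=d_i(x_k)$. We have $\mu\|d\|^2\le-g^\top d$, which keeps $\alpha$ away from zero on the initial sublevel set. There the first test gives $-g^\top d\ge c\|g\|^2$. Hence $f$ decreases by a multiple of $\|g\|^2$, and $x_k\to0$.

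Near $0$, the bound $f(x_k+d)-f(x_k)\le\frac12g^\top d+\frac L6\|d\|^3$ shows that $\alpha=1$. Since $R_i(g+\nabla^2f(x_k)d)=0$, the second test gives $\sigma\|\nabla f(x_{k+1})\|\le\frac L2\|d\|^2\le\frac{L}{2\mu^2}\|g\|^2$. ∎

### 2.2. Results on Analytic Functions

Let $\psi$ be holomorphic near $0\in\mathbb C^N$, with $\psi(0)=0$. Its *log canonical threshold* is
$$\operatorname{lct}(\psi)=\sup\{\gamma\ge0:\ |\psi|^{-2\gamma}\text{ is integrable near }0\in\mathbb C^N\}\in[0,1].$$
By convention $\operatorname{lct}(0)=0$. Fubini's theorem gives $\operatorname{lct}(y_1\cdots y_N)=1$. We use four published results.

**(F1) Semicontinuity** (Varchenko; see [2, Theorem 3.1]). Let $\psi_t(x)$ be jointly holomorphic in $x$ near $0$ and $t$ in a complex manifold. For every $t_0$, the inequality $\operatorname{lct}(\psi_t)\ge\operatorname{lct}(\psi_{t_0})$ holds outside a closed analytic subset that does not contain $t_0$.

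**(F2) Resolution** (Hironaka; see [16, Theorem 2.3]). Let $\psi\not\equiv0$ be real analytic near $0\in\mathbb R^n$, with $\psi(0)=0$. There is a proper analytic map $\pi$ from a real analytic manifold to a neighborhood of $0$ that is an isomorphism over $\{\psi\ne0\}$. At each point of $\pi^{-1}(0)$ there are centered coordinates $u$ in which $\psi\circ\pi$ and $\det D\pi$ are monomials $u^a$ and $u^b$ times nonvanishing analytic functions.

**(F3) Uniform finiteness** (Gabrielov; see [1, Theorem 3.14]). Let $G$ be a real analytic map from a neighborhood of a compact ball $B\subset\mathbb R^N$ to $\mathbb R^N$. The number of connected components of $B\cap G^{-1}(x)$ has a bound $M$ independent of $x$. Points with nonzero Jacobian are isolated in their fibers, so the area formula gives
$$\int_B(\varphi\circ G)\,|\det DG|\le M\int_{G(B)}\varphi\qquad\text{for all Borel }\varphi\ge0.\tag{2.2}$$

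**(F4) Cartan's estimate** ([11, Chapter I, Theorem 11]). Let $\psi$ be holomorphic on $\{|\zeta|\le2eR\}\subset\mathbb C$, with $\psi(0)=1$ and $|\psi|\le e^M$. For $0<\eta\le1$, we have $\log|\psi|\ge-(2+\log\frac{3e}{2\eta})M$ on $\{|\zeta|\le R\}$, outside discs whose radii sum to at most $4\eta R$.

## 3. Quadratic Runs and Regular Problems

Our analysis will use only the rate that the test guarantees. For $\theta>0$ and $0<\rho<1$, let
$$\Omega_\rho=\{x:\ \theta\|\nabla f(x)\|\le\rho\}.$$

**Definition 3.1.** A *quadratic run of radius $\rho$* is a finite sequence $x_0,\dots,x_K$ such that $x_{k+1}=G_{i_k}(x_k)$ for $k<K$, and $x_k\in\Omega_{\rho^{2^k}}$ for $k\le K$. Its *saving* is $\sum_{k<K}(n-n_{i_k})$. We denote by $S_\rho(x_0)$ the supremum of the savings of all such runs from $x_0$.

Take $\theta$ as in Lemma 2.1 and $\rho$ small. Then every initial segment of AML–Newton from $x_0\in\Omega_\rho$ is a quadratic run. Thus $S_\rho(x_0)$ bounds the total dimension that the method ever saves, and in particular its number of coarse steps.

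**Definition 3.2.** The tensor $T$, or the problem, is *regular* if the polynomials
$$h_i(y)=\det\bigl(R_iT[P_iy]P_i\bigr),\qquad y\in\mathbb C^{n_i},\quad i=1,\dots,m,$$
all satisfy $\operatorname{lct}(h_i)=1$.

Regularity places no restriction on $H$ or on derivatives of order four and higher.

**Proposition 3.3.** *For every hierarchy, the following statements hold.*

1. *The regular tensors form an open set of full measure.*
2. *If $T$ depends analytically on a parameter in $\mathbb R^N$ and is regular for one value, then it is regular for almost all values.*
3. *If the levels are coordinate subspaces, then $\sum_jt_je_j^{\otimes3}$ is regular whenever all $t_j\ne0$.*

*Proof.* In statement 3, each $h_i$ is a nonzero multiple of $y_1\cdots y_{n_i}$ in the coordinate basis.

Now fix $i$ and a tensor $T_0$ for which $\operatorname{lct}(h_i)=1$. By (F1), the tensors with $\operatorname{lct}(h_i)<1$ lie in a closed analytic set that misses $T_0$. This proves openness. The preimage of that set under an analytic map on $\mathbb R^N$ is either all of $\mathbb R^N$ or a null set. This proves statement 2.

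It also proves full measure, provided that such a $T_0$ exists for each $i$. We may take $T_0=\sum_jp_j^{\otimes3}$, where the $p_j$ are the columns of $P_i$. ∎

## 4. Convergence Analysis

### 4.1. The Switch Is Final

In this subsection the problem is regular. Fix a level $i$ and choose orthonormal coordinates $x=(y,z)$ on $V_i\oplus V_i^\perp$. Define
$$\Delta_i(x)=\det DG_i(x),\qquad\Psi_i(x)=\Delta_i(x)\,z_1\cdots z_{c_i},$$
where the product is empty for $i=m$. The function $\Psi_i$ is small where the step compresses volume strongly, and also where $x$ is close to $V_i$.

**Lemma 4.1.** *There are a closed ball $B$ about $0$ and a constant $C_1$ such that, for all $i$ and $t>0$,*
$$\operatorname{vol}\{x\in B:|\Psi_i(x)|\le t\}\le C_1t\Lambda(t).$$

*Proof.* We first show that $\operatorname{lct}(\Psi_i)=1$. We have $G_i(y,z)=(y-p,z)$, where $p=f_{yy}^{-1}f_y$. By the symmetry of third derivatives, $D_yp=I-f_{yy}^{-1}f_{yyy}[p]$. Hence
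$$\Delta_i=\frac{\det f_{yyy}[p]}{\det f_{yy}}.$$
Since $p(ty,t^2z)=ty+O(t^2)$, the family
$$\psi_t(y,z)=t^{-n_i}\Delta_i(ty,t^2z)\,z_1\cdots z_{c_i}$$
extends holomorphically to $t=0$, with
$$\psi_0(y,z)=\frac{h_i(y)\,z_1\cdots z_{c_i}}{\det(R_iHP_i)}.$$
Regularity and Fubini's theorem give $\operatorname{lct}(\psi_0)=1$. By (F1), $\operatorname{lct}(\psi_t)=1$ for some $t\ne0$. This $\psi_t$ equals $\Psi_i$ up to a constant factor and a linear change of variables, so $\operatorname{lct}(\Psi_i)=1$.

Next apply (F2) to $\Psi_i$. By properness, finitely many charts centered on $\pi^{-1}(0)$ cover $\pi^{-1}(B)$ when $B$ is small. In one such chart, extend $\pi$ holomorphically; its real Jacobian is then $|\det D\pi|^2$. For $\gamma<1$, apply (2.2) on a small complex ball with $\varphi=|\Psi_i|^{-2\gamma}$. It shows that $\prod_j|u_j|^{2(b_j-\gamma a_j)}$ is integrable near $0\in\mathbb C^n$. Letting $\gamma\to1$, we obtain $b_j\ge a_j-1$ for all $j$.

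After rescaling, the real chart contributes at most
$$C\int_{\{u\in[0,1]^n:\ u^a\le Ct\}}u^b\,du$$
to the volume. For each $j$ with $a_j\ge1$, substitute $w_j=u_j^{a_j}$, so that $u_j^{b_j}du_j\le dw_j$. The integral is therefore at most the volume of $\{w\in[0,1]^{n'}:w_1\cdots w_{n'}\le Ct\}$ for some $1\le n'\le n$. This volume is at most $Ct\Lambda(t)$. ∎

The next lemma shows that taking a preimage costs a square root in volume, while a coarse level supplies an extra small factor.

**Lemma 4.2.** *Let $E\subset\{\|x\|\le\delta\}$ be a Borel set with $\operatorname{vol}E\le v$, where $\delta,v>0$. Put $b=\sqrt{\delta^{c_i}v}$. Then*
$$\operatorname{vol}\bigl(B\cap G_i^{-1}(E)\bigr)\le C_2\,b\Lambda(b),$$
*where $C_2$ depends only on $f$ and the hierarchy.*

*Proof.* The map $G_i$ leaves $z$ unchanged, so $|z_j|\le\delta$ on $G_i^{-1}(E)$. Set $\eta=v/b=b/\delta^{c_i}$. On the part of $B\cap G_i^{-1}(E)$ where $|\Delta_i|\le\eta$, we have $|\Psi_i|\le b$. By Lemma 4.1, this part has volume at most $C_1b\Lambda(b)$. By (2.2) with $\varphi=\mathbf 1_E$, the remaining part has volume at most $Mv/\eta=Mb$. ∎

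We can now prove the main estimate.

**Theorem 4.3.** *Let the problem be regular and let $\theta>0$. There are $\rho_0,C>0$ with the following property. If $\rho\le\rho_0$ and $x_0$ is uniformly distributed in $\Omega_\rho$, then for every integer $q\ge0$,*
$$\mathbb P\bigl(S_\rho(x_0)\ge q\bigr)\le C\,\bigl[(n+q)\log(1/\rho)\bigr]^{2n-2}\rho^q.$$

*Proof.* Let $\kappa=\max\{1,1/(\theta\mu)\}$, so that $\Omega_\rho\subset\{\|x\|\le\kappa\rho\}$. Choose $\rho_0\le1/e$ with $\Omega_{\rho_0}\subset B$. Let $E_K(\rho,q)$ be the compact set of starting points of quadratic runs of radius $\rho$ with at most $K$ steps and saving at least $q$.

Write $\ell=(n+q)\log(1/\rho)\ge1$. We prove by induction on $K$ that, for all $\rho\le\rho_0$ and $q\ge0$,
$$\operatorname{vol}E_K(\rho,q)\le A\,\ell^{2n-2}\rho^{n+q},\qquad A:=\max\bigl\{(2\kappa)^n,\ (4^{n-1}mC_2)^2\kappa^n\bigr\}.\tag{4.1}$$
For $q=0$ the set is $\Omega_\rho$, and (4.1) holds. For $K=0$ and $q\ge1$ the set is empty.

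For $q\ge1$, splitting off the first step gives
$$E_{K+1}(\rho,q)\subset\bigcup_{i=1}^mB\cap G_i^{-1}\Bigl(E_K\bigl(\rho^2,\max\{q-c_i,0\}\bigr)\Bigr).$$
By the induction hypothesis, Lemma 4.2 applies to the $i$-th term with
$$\delta=\kappa\rho^2,\qquad v=A(2\ell)^{2n-2}\rho^{2(n+q-c_i)}.$$
The codimension $c_i$ cancels from the exponent of $\rho$:
$$b=\kappa^{c_i/2}\sqrt A\,(2\ell)^{n-1}\rho^{n+q}.$$
Since $b\ge\rho^{n+q}$, we have $\Lambda(b)\le(1+\ell)^{n-1}\le(2\ell)^{n-1}$. Summing over $i$ yields
$$\operatorname{vol}E_{K+1}(\rho,q)\le4^{n-1}mC_2\kappa^{n/2}\sqrt A\;\ell^{2n-2}\rho^{n+q}\le A\,\ell^{2n-2}\rho^{n+q}.$$
This proves (4.1). Finally, the sets $E_K(\rho,q)$ increase to $\{S_\rho\ge q\}$, and $\operatorname{vol}\Omega_\rho\ge c\rho^n$. ∎

For AML–Newton, $\rho$ bounds the contraction factor $\theta\|\nabla f(x_0)\|$ of Lemma 2.1. Each saved dimension thus costs one such factor in probability, no matter when it is saved. The next result is global.

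**Theorem 4.4.** *Let the problem be regular. There is a null set $Z\subset\mathbb R^n$ with the following property. Suppose that $x_0\notin Z$ and*
$$x_{k+1}=x_k+\alpha_kd_{i_k}(x_k),\qquad\alpha_k\in\mathcal A,$$
*with arbitrary levels $i_k$. Suppose also that, for some $\gamma\in(0,1)$ and all large $k$, we have $\alpha_k=1$ and $\|x_k\|\le\gamma^{2^k}$. Then $i_k=m$ for all large $k$.*

*In particular, from every $x_0\notin Z$, AML–Newton takes only finitely many coarse steps, for every $\sigma$ and every choice of lists.*

*Proof.* Choose $\theta$ so that $\theta\|\nabla f(x)\|\le\|x\|$ near $0$. Letting $q\to\infty$ in Theorem 4.3 shows that $Z_0=\{x\in\Omega_{\rho_0}:S_{\rho_0}(x)=\infty\}$ is null.

Each map $x\mapsto x+\alpha d_i(x)$ is analytic on $\mathbb R^n$, and its Jacobian determinant is not identically zero. For $\alpha<1$ the determinant equals $(1-\alpha)^{n_i}$ at $0$, and for $\alpha=1$ this follows from Lemma 4.1. Such a map is a local diffeomorphism outside a null set, so preimages of null sets are null.

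Let $Z$ be the union of the preimages of $Z_0$ under all finite compositions of these maps. There are countably many compositions, so $Z$ is null.

For a sequence as in the statement and $j$ large, all initial segments of $x_j,x_{j+1},\dots$ are quadratic runs of radius $\rho_0$. Infinitely many coarse steps would give $x_j\in Z_0$, and hence $x_0\in Z$. The last assertion follows from Lemma 2.1. ∎

An exceptional set is unavoidable, since repeating $G_i$ from a small $x_0\in V_i$ converges quadratically. We next show that AML–Newton itself attains the exponent of Theorem 4.3 whenever $q$ is the codimension of a level.

**Proposition 4.5.** *Let the problem be regular, let $\sigma<\mu/\|H\|$, and let all levels be tried in order of increasing dimension. Fix $i<m$. For small $\rho$ and $x_0$ uniform in $\Omega_\rho$, the first step saves at least $c_i$ dimensions with probability at least $c\rho^{c_i}$.*

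*Proof.* Near $0$ we have
$$G_i(x)=Q_ix+O(\|x\|^2),\qquad Q_i=I_n-P_i(R_iHP_i)^{-1}R_iH.\tag{4.2}$$
On $V_i$, the map $G_i$ is the Newton map of $f|_{V_i}$. Its leading term there is
$$\nu(y)=\tfrac12P_i(R_iHP_i)^{-1}R_iT[y,y]\in V_i,$$
which is not identically zero because $h_i\not\equiv0$. Choose a closed ball $Y\subset V_i$ on which $\nu\ne0$ and $\theta\|Hy\|\le1/2$. For $x=\rho y+\rho^2z$, with $y\in Y$, $z\in V_i^\perp$ and $\|z\|\le\eta$, we have
$$\nabla f(x)=\rho Hy+O(\rho^2),\qquad\nabla f(G_i(x))=\rho^2H\bigl(\nu(y)+Q_iz\bigr)+O(\rho^3).$$

Every nonzero $v\in V_i$ satisfies $\|R_iHv\|\ge\mu\|v\|>\sigma\|Hv\|$. So, for a small fixed $\eta$ and all small $\rho$, these points lie in $\Omega_\rho$ and pass (2.1) at level $i$. The accepted level then has dimension at most $n_i$. These points fill a volume $c\rho^{n_i+2c_i}=c\rho^{n+c_i}$, while $\operatorname{vol}\Omega_\rho\le C\rho^n$. ∎

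### 4.2. The Order of an Arbitrary Schedule

Theorem 4.4 leaves open whether well-chosen coarse steps could contribute to an order below two. To decide this, we keep the Taylor terms of $f$ of degree at least four fixed and regard $(H,T)$ as parameters. All statements are now local, and all steps are unit steps.

For a word $w=(i_0,\dots,i_{k-1})$, let $G_w=G_{i_{k-1}}\circ\dots\circ G_{i_0}$, and let $F(w)$ count its fine steps. The first lemma will provide one complex neighborhood on which all the maps $G_w$ are bounded.

**Lemma 4.6.** *Let $\Pi_1,\dots,\Pi_m$ be orthogonal projections on $\mathbb C^n$. There are $\eta,K>0$ such that every finite sequence with*
$$g_{k+1}=g_k-\Pi_{i_k}g_k+e_k,\qquad\|e_k\|\le\eta s_k,\qquad s_k:=\|\Pi_{i_k}g_k\|,$$
*satisfies $\sum_ks_k\le K\max_{i\in I}\|\Pi_ig_0\|$, where $I$ is the set of indices used.*

*Proof.* We use induction on $|I|$, the case $I=\emptyset$ being trivial. Suppose that the claim holds for fewer indices with constants $\eta'\le1\le K'$. Let $\eta\le\eta'$ and $\Gamma=1+2K'$.

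Projecting onto the sum of the ranges of the $\Pi_i$, $i\in I$, preserves the hypothesis and the numbers $s_k$. We may therefore work in this sum, where $\|g\|\le C_0\max_{i\in I}\|\Pi_ig\|$ for a constant $C_0$.

Cut the sequence into blocks, each ending as soon as it has used all of $I$. A final remainder uses fewer indices. Consider a block that starts at $g\ne0$. We have $\|g_{k+1}-g_k\|\le2s_k$, and the induction hypothesis applies to the block without its last step. Hence each step of the block starts from a vector of norm at most $\Gamma\|g\|$, and $\sum s_k\le2\Gamma\|g\|$ over the block.

Let $\bar s$ be the largest $s_k$ in the block. Let $\gamma_p$ be the maximum of $\|\Pi_ig\|$ over its first $p$ distinct indices, with $\gamma_0=0$. When the $p$-th index first occurs, the vector has moved by at most $2K'\gamma_{p-1}$. Thus $\gamma_p\le\bar s+2K'\gamma_{p-1}$, which gives $\gamma_p\le\Gamma^p\bar s$. It follows that $\bar s\ge\gamma\|g\|$ with $\gamma=1/(C_0\Gamma^m)$.

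By Pythagoras' theorem,
$$\|g_{k+1}\|\le\|g_k\|-\frac{s_k^2}{2\Gamma\|g\|}+\eta s_k.$$
The block therefore multiplies the norm by at most $1-\gamma^2/(2\Gamma)+2\eta\Gamma$, which is less than one for small $\eta$. Summing a geometric series over the blocks, and applying the induction hypothesis to the remainder, completes the proof. ∎

We also need a standard form of Cartan's estimate in several variables.

**Lemma 4.7.** *Let $\psi$ be holomorphic, with $|\psi|\le1$, near the closed polydisc of radius $12\sqrt N$ about $0\in\mathbb C^N$. Suppose that $|\psi|\ge e^{-M}$ somewhere in the closed unit polydisc. Then, for $t\ge1$,*
$$\operatorname{vol}\bigl\{p\in[-1,1]^N:|\psi(p)|<e^{-C_NtM}\bigr\}\le C_Ne^{-t},$$
*where $C_N$ depends only on $N$.*

*Proof.* Consider a holomorphic function of one variable that is bounded by $1$ on the large disc and by $\delta\le1$ on $[-1,1]$. By the two-constants theorem, it is bounded by $\delta^\omega$ on the unit disc, where $\omega=\omega(N)>0$. Applying this to one coordinate at a time gives a real point $p_0\in[-1,1]^N$ with $|\psi(p_0)|\ge e^{-M'}$, where $M'=M/\omega^N$.

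For each real unit vector $u$, apply (F4) to $\psi(p_0+\zeta u)/\psi(p_0)$, with $R=2\sqrt N$ and $\eta=e^{-t}$. We obtain $|\psi(p_0+\zeta u)|\ge e^{-6tM'}$ for all $\zeta\in[0,R]$ outside a set of length at most $8Re^{-t}$. Integration in polar coordinates about $p_0$ gives the result. ∎

**Theorem 4.8.** *Fix the hierarchy and the Taylor terms of degree at least four. For almost every $(H,T)$ with $H\succ0$, and almost every $x_0$ in a neighborhood of $0$, there is a constant $C$ such that*
$$2^{F(w)}\le\log\frac1{\|G_w(x_0)\|}\le Ck^2\,2^{F(w)}\tag{4.3}$$
*holds simultaneously for all words $w$ of all lengths $k\ge1$.*

*Consequently, along any schedule that takes $F_k$ fine steps among its first $k$, the R-order is*
$$\liminf_{k\to\infty}\Bigl(\log\frac1{\|x_k\|}\Bigr)^{1/k}=2^{\liminf_kF_k/k}.$$

*Proof.* By countable covering, it suffices to work near one real pair $(\bar H,\bar T)$ with $\bar H\succ0$. We allow $(x,H,T)$ to be complex, and denote the total number of these variables by $N$. We write $F=F(w)$.

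*Step 1: a uniform upper bound on $G_w$.* For this step, use real coordinates in which $\bar H=I_n$. Apply Lemma 4.6 to the orthogonal projections $\Pi_i$ onto the levels, and set $\delta=\min\{1/2,\eta/4\}$. For $\|x\|\le r$ and $(H,T)$ near $(\bar H,\bar T)$, with $r$ small, we have $\|\nabla^2f(x)-I_n\|\le\delta$.

Write $g=\nabla f(x)$, $d=d_i(x)$ and $s=\|\Pi_ig\|$. Then
$$\|g\|\le\tfrac32\|x\|,\qquad\|d\|\le2s,\qquad\|d+\Pi_ig\|\le2\delta s.$$
If $x+d$ also lies in the ball, then $\|\nabla f(x+d)-g-d\|\le2\delta s$.

Thus the gradients satisfy the hypothesis of Lemma 4.6 as long as $x_0,\dots,x_k$ stay in the ball. This gives $\|x_k\|\le(1+3K)\|x_0\|$, and also $\|x_{k+1}\|\le4\|x_k\|$. By induction, the iterates never leave the ball if $\|x_0\|\le r/(4+12K)$.

Returning to the original coordinates, we find one neighborhood of $(0,\bar H,\bar T)$ on which all $G_w$ are holomorphic and
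$$\|G_w(x)\|\le K_1\|x\|\le1,\qquad\|G_m(x)\|\le K_2\|x\|^2,\tag{4.4}$$
with $K_1,K_2\ge1$. Let $\mathbb D$ be a closed polydisc about this point whose $12\sqrt N$-fold dilate lies in the neighborhood.

Let $\xi_j$ be the norm of the iterate just after the $j$-th fine step, with $\xi_0=\|x_0\|$. Put $\kappa=K_2K_1^2$. By (4.4), we have $\kappa\xi_{j+1}\le(\kappa\xi_j)^2$ and $\|G_w(x_0)\|\le\kappa\xi_F$. This proves the left inequality of (4.3) for small $x_0$ with $\kappa\|x_0\|\le1/e$.

*Step 2: a lower bound on the maximum of $G_w$.* We have $G_m(x)=\phi(x)+O(\|x\|^3)$, where $\phi(x)=\frac12H^{-1}T[x,x]$. Let $\Phi_w$ be the composition, along $w$, of $\phi$ and the linear maps $Q_i$ in (4.2). Then $\Phi_w$ is the Taylor term of $G_w$ of degree $2^F$ in $x$. Cauchy's formula, applied to $\zeta\mapsto G_w(\zeta x)$, gives
$$\max_{\mathbb D}\|G_w\|\ge\max_{\mathbb D}\|\Phi_w\|.$$

Put $\delta_i(H)=\det(R_iHP_i)$. Let $\tilde\Phi_w$ be the corresponding composition of the maps $\delta_iQ_i$ and
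$$\delta_m\phi(x)=\tfrac12\operatorname{adj}(H)\,T[x,x].$$
It is a polynomial in $(x,H,T)$ of degree at most $(nk+1)2^F$. It equals $\Phi_w$ times at most $k2^F$ factors $\delta_i(H)$.

We evaluate this polynomial at a singular matrix. Choose a real unit vector $v$ that lies in no coarse level, and take
$$x=v,\qquad H=I_n-vv^\top,\qquad T=2v^{\otimes3}.$$
Here $Hv=0$ and $\operatorname{adj}(H)=vv^\top$. A coarse factor therefore maps $\lambda v$ to $(1-\|R_iv\|^2)\lambda v$, and a fine factor maps $\lambda v$ to $\lambda^2v$. Since $\|R_iv\|<1$ for $i<m$, we obtain $\|\tilde\Phi_w\|\ge e^{-Ck2^F}$ at this point.

The point lies in a fixed dilate of $\mathbb D$. When a polydisc is dilated by $\lambda\ge1$, the maximum of a polynomial of degree $p$ grows by at most $\lambda^p$. Since the $\delta_i$ are bounded on $\mathbb D$, we conclude that
$$\max_{\mathbb D}\|G_w\|\ge e^{-Ck2^F},\tag{4.5}$$
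with $C$ independent of $w$.

*Step 3: all words at once.* By (4.4) and (4.5), Lemma 4.7 applies to a component of $G_w$ with $M=Ck2^F$. Take $t=k\log(2m)$. The real points of $\mathbb D$ at which $\|G_w\|<e^{-Ck^22^F}$ then have measure at most $C(2m)^{-k}$.

There are $m^k$ words of length $k$. By the Borel–Cantelli lemma, almost every real point violates the bound for only finitely many words. By (4.5), no $G_w$ vanishes identically, so almost everywhere these finitely many words can be absorbed into $C$. Fubini's theorem gives (4.3), and taking $k$-th roots gives the order. ∎

### 4.3. Discussion of the Convergence Results

The motivating question of [14] is when to pass from the cheap method to the expensive one. Theorem 4.8 lets us compare any answer with the best schedule in hindsight.

Let a coarse step cost $1$ and a fine step cost $\tau\ge2$. We consider three costs of reaching $\|x\|\le e^{-D}$:

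- $W_{\rm AML}$ is the cost of a given run of AML–Newton.
- $W_{\rm late}$ is the cost of $\lceil\tau\rceil$ cyclic sweeps through the coarse levels, followed by Newton steps.
- $W^*$ is the least cost of any word.

**Corollary 4.9.** *Suppose that the coarse levels span $\mathbb R^n$. For almost every $(H,T)$ with $H\succ0$, and almost every $x_0$ near $0$, there is a constant $C$ such that, whenever $\tau\le D\le2^\tau$,*
$$\log_2\frac D{\tau^2}-C\le\frac{W^*}\tau\le\frac{W_{\rm late}}\tau\le\log_2\frac D\tau+C,\qquad\frac{W_{\rm AML}}\tau\ge\log_2D-C.$$

*Proof.* The derivative of a sweep at $0$ is $Q_{m-1}\cdots Q_1$. Its factors are $H$-orthogonal projections with no common nonzero fixed vector, so it is a strict contraction in the $H$-norm. The sweeps thus reduce the error by a factor $e^{-c\tau}$ at cost $O(\tau)$. After them, $\log_2(D/\tau)+C$ Newton steps suffice.

Let an optimal word have $J$ coarse and $F$ fine steps. The upper bound just proved gives $F\le C\tau$. By (4.3),
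$$\frac{W^*}\tau=F+\frac J\tau\ge\log_2\frac D{\tau^2}+\Bigl[\frac J\tau-2\log_2\Bigl(\frac J\tau+C\Bigr)\Bigr]-C.$$
The bracket is bounded below.

Finally, almost every $T$ is regular and satisfies $T[x,x]\ne0$ on the real unit sphere. Indeed, vanishing at a given $x$ imposes $n$ independent linear conditions on $T$, and the sphere has dimension $n-1$. Hence $\|G_m(x)\|\ge c\|x\|^2$ near $0$. By Theorem 4.3, whose proof is local, AML–Newton takes finitely many coarse steps. By (4.3), it never lands exactly on $0$. Therefore $\log(1/\|x_k\|)\le C2^{F_k}$ along its run, which gives the last bound. ∎

The test (2.1) does not involve the cost ratio, and for large $\tau$ it switches too early. Waiting saves the cost of about $\log_2\tau$ fine steps. No amount of look-ahead saves more than about twice that.

### 4.4. Relation to the Randomized Subspace Newton Method

The Randomized Subspace Newton method [6] takes only coarse steps. Sign matrices, hashing matrices and coordinate sampling generate finitely many subspaces. By Theorem 4.8, with unit steps on a generic problem and from almost every nearby starting point, every realization of these sketches has R-order one. This remains true for any finitely supported sketch distribution, and for any way of screening its samples. For such distributions, it gives a negative answer to the design question raised in the conclusions of [14].

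**Remark 4.10.** This conflicts with [14, Theorem 4.10], which states a quadratic rate with high probability for Johnson–Lindenstrauss sketches. The proof there applies the Johnson–Lindenstrauss inequality to $\nabla f(x_{k+1})$, although this vector depends on the sketch $R_k$. For $f=\frac12\|x\|^2$ we always have $R_k\nabla f(x_{k+1})=0$. If $x_k$ is outside the row space of $R_k$, the ratio $\|x_{k+1}\|/\|x_k\|$ is positive and does not change when $x_k$ is scaled. So that statement fails for small $x_k$. The deterministic rate in Lemma 2.1 is unaffected.

## 5. Examples

### 5.1. Generalized Linear Models

The test problems of [14] have the form
$$f(x)=\sum_{j=1}^p\bigl[\varphi(a_j^\top x)-b_ja_j^\top x\bigr]+\frac{l_2}2\|x\|^2+l_1\sum_{j=1}^n\Bigl(\sqrt{\epsilon^2+x_j^2}-\epsilon\Bigr).$$
Here $\varphi(t)$ is $e^t$ or $\log(1+e^t)$, the labels $b_j$ are integers, $l_2,\epsilon>0$ and $l_1\ge0$. In this subsection we do not translate the minimizer.

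**Proposition 5.1.** *Let the levels be coordinate subspaces. Suppose that either $l_1=0$ and $p\ge n$, or $l_1>0$ and some $b_j\ne\varphi'(0)$. Then the problem is regular for almost all data $(a_1,\dots,a_p)$.*

*Proof.* The minimizer, and hence $T$, depends analytically on the data. By Proposition 3.3, it suffices to exhibit one regular instance.

In the first case, take $a_j=e_j$ for $j\le n$ and $a_j=0$ otherwise. Then $T=\sum_j\varphi'''(x_j^*)e_j^{\otimes3}$. Its coefficients are positive for the Poisson loss. For the logistic loss, a coefficient vanishes only if $x_j^*=0$, which would require $b_j=1/2$.

In the second case, take $a_j=t(1,\dots,1)^\top$ for one $j$ with $b_j\ne\varphi'(0)$, and set the other vectors to zero. Then $x^*=\gamma t(1,\dots,1)^\top+O(t^2)$ with $\gamma\ne0$. The loss contributes $O(t^3)$ to $T$, so
$$T/t\longrightarrow-3l_1\gamma\epsilon^{-3}\sum_{k=1}^ne_k^{\otimes3}\qquad(t\to0).$$
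Regularity is open and invariant under scaling. Hence $T$ is regular for small $t\ne0$. ∎

### 5.2. A Problem on Which the Switch Is Never Final

**Proposition 5.2.** *Let $f(u,w)=e^u-u+\frac12u^2+\cosh w$. Let the only coarse level be the $u$-axis, and let $\sigma<1$. From every sufficiently small starting point with $u_0w_0\ne0$, AML–Newton converges quadratically and*
$$F_k=\frac{\log2}{\log3}\,k+O(1).$$

*Proof.* Lemma 2.1 gives the rate. Every step maps $u$ to $u^2/4+O(u^3)$. A fine step maps $w$ to $w-\tanh w=w^3/3+O(w^5)$, and a coarse step leaves $w$ unchanged. Hence, for some $a,b>0$,
$$\log(1/|u_k|)=a2^k+O(1),\qquad\log(1/|w_k|)=b3^{F_k}+O(1).$$
The second test in (2.1) reads $|f_u(u_{k+1})|\ge\sigma(1-\sigma^2)^{-1/2}|\sinh w_k|$, and it implies the first. So step $k$ is coarse if $b3^{F_k}\ge a2^{k+1}+C$, and fine if $b3^{F_k}\le a2^{k+1}-C$.

Consider $F_k\log3-k\log2$ for large $k$. It decreases by $\log2$ whenever it is above one constant, and increases by $\log(3/2)$ whenever it is below another. It is therefore bounded. ∎

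About 37% of the steps remain coarse forever. Here $h_2\equiv0$, and the conclusions of Theorems 4.4 and 4.8 both fail on an open set. Strong convexity and analyticity alone do not imply a switch.

## 6. Conclusions

For regular analytic problems, the switch in AML–Newton is almost surely final. The cause is the quadratic rate itself, so no other acceptance rule on a finite hierarchy can avoid it. For generic problems, only the fine steps contribute to the order of convergence. These results are asymptotic, their constants are not explicit, and they do not limit the benefit of coarse steps in the initial phase.

Three questions remain open.

1. Regularity is sufficient for a final switch. We do not know a necessary and sufficient condition, or whether finite smoothness can replace analyticity.
2. We do not know whether $k^2$ in (4.3) can be replaced by $k$. If so, the late switch of Corollary 4.9 is optimal up to the cost of a bounded number of fine steps.
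3. Our proofs use a finite hierarchy. They do not cover subspaces built from earlier Hessians or rejected trial gradients, which are natural candidates for keeping coarse steps in the quadratic phase.
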